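# The Max $K$-Armed Bandit: The Exact Price of Sampling Without the Tail Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC algorithms for the Max $K$-Armed Bandit use a known lower bound on the reward tails twice: to choose arms and to stop. We ask what is lost when the arms must be chosen without this bound, which is disclosed only to the stopping rule. For every scale-free class of concave tail bounds and every vector of gaps, we determine the optimal multiplicative overhead as $\delta\to0$, and give a sampling rule that attains it. We then compute its worst case. Let $R$ be the ratio between the range of the tail bound and the required accuracy. The overhead is $\frac{\ln R}{2\pi}+O(1)$ for an unknown concave bound, and $\sqrt{\frac{\ln R}{2\pi}}+O(1)$ for a power law with an unknown exponent in $[0,1]$. The unified-arm algorithm, in comparison, pays up to $R$. Both formulas come from an exact identity between the worst-case overhead and a kernel capacity. The same identity gives the price of a fixed budget for every tail exponent. For densities bounded below, that price is $\frac{1}{2\pi}\ln\min(K,R)+O(1)$.

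## 1 Introduction

Most work on stochastic bandits judges an arm by its mean. In the Max $K$-Armed Bandit (Max-Bandit) problem only the best single reward counts. Its PAC version asks for a reward within $\epsilon$ of the largest possible one, with probability $1-\delta$ and after few samples.

The problem goes back to Cicirello and Smith [3]. A distribution-free method was proposed in [4], regret formulations were studied in [5, 7], and an impossibility result for general distributions was proved in [6]. Our starting point is the work of David and Shimkin [1, 2]. They assume that every arm falls within $s$ of its maximum with probability at least $G(s)$, where $G$ is known. For concave $G$ they determine the sample complexity up to a logarithmic factor, provided that several arms are nearly optimal. In [2] they also study their algorithm when $G$ is wrong by a constant factor.

They compare two approaches. The Max-CB algorithm adapts to the gaps between the arms, and consults $G$ at every step. The unified-arm algorithm draws arms uniformly at random, and consults $G$ only to decide when to stop. The second approach can be far more expensive, but its samples can be collected before anyone has settled on $G$. They can also be shared by users who believe in different tail bounds. This suggests a question that appears not to have been asked: *how much of the multi-arm advantage survives if the arms must be chosen without knowing $G$?*

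We answer it exactly, to first order in $\ln(1/\delta)$. Each candidate $G$ has an ideal allocation of samples to arms. The optimal overhead is the total mass of the pointwise maximum of these allocations (Theorems 1 and 2). Our main result, Theorem 4, evaluates the worst case of this mass over all instances. With $R=\epsilon_0/\epsilon$, where $\epsilon_0$ is the range of the tail bound, the outcome is as follows.

| What the sampling rule knows about $G$ | Optimal worst-case overhead |
|---|---|
| Its shape, up to a constant factor | $1$ |
| It is a power law with exponent in $[0,1]$ | $\sqrt{\ln R/(2\pi)}+O(1)$ |
| It is concave | $\ln R/(2\pi)+O(1)$ |

For $R=10^4$ the last entry is below $3.7$, whatever the number of arms.

The method also applies when the budget is fixed in advance. In best-arm identification a fixed budget costs a factor of order $\ln K$ in the worst case [8, 9], and general bounds on such ratios appear in [10, 11]. For the Max-Bandit we find this factor up to an additive constant (Theorem 5). This result covers every exponent $\beta>0$, including the range $\beta>1$ to which the lower bounds of [1, 2] do not apply.

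Several ideas are borrowed. The mass of a pointwise maximum of distributions is the Shtarkov sum of universal coding [14]. Tracking an estimated allocation is standard [13], and a sampling rule with guarantees for all accuracies at once was studied for means in [12]. Our capacity is the maximum diversity of Leinster and Meckes [15], whose theorem covers the symmetric case $t_k=x_k$ in the proof of Lemma 2. The symmetrization in that proof is modeled on Kingman's inequality [16]. The change of variable in Section 5 is the classical Möbius normalization of two disjoint intervals, used for Cauchy matrices in [17].

Section 2 sets up the model. Sections 3 and 4 give the lower bound and the algorithms. Section 5 computes the worst-case price, Section 6 treats a fixed budget, and Section 7 returns to the unified arm. Three proofs are placed in the appendices.

## 2 Model Definition

There are $K\ge2$ arms. Arm $k$ yields i.i.d. rewards with distribution $F_k$ and finite maximal reward $\mu_k^*$, independently of the other arms. Let $\mu^*=\max_k\mu_k^*$ and $\Delta_k=\mu^*-\mu_k^*$. We fix $0<\epsilon<\epsilon_0$ and write $R=\epsilon_0/\epsilon$.

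A *tail bound* is a continuous nondecreasing function $G:(0,\infty)\to(0,1]$ that is constant on $[\epsilon_0,\infty)$. The instance $F=(F_1,\dots,F_K)$ *obeys* $G$ if the following holds.

**Assumption 1.** For every arm $k$ and every $s>0$, a reward $X\sim F_k$ satisfies $P(X>\mu_k^*-s)\ge G(s)$.

The assumption of [1] is the case $G(s)=A\min(s,\epsilon_0)^\beta$. Let $\mathcal C$ be the set of concave tail bounds. Every $G\in\mathcal C$ satisfies

$$G(cs)\ge c\,G(s)\qquad(0<c\le1).\tag{1}$$

In particular, $G$ is subadditive and $G(\epsilon_0)\le R\,G(\epsilon)$.

A *class* is a nonempty set $\mathcal G\subseteq\mathcal C$ that is closed under multiplication by constants in $(0,1]$. The main examples are $\mathcal C$ itself and the class $\mathcal P[\beta_1,\beta_2]$ of power laws with exponent in $[\beta_1,\beta_2]\subseteq[0,1]$.

The lower and upper bounds of [1] are expressed, respectively, through the terms of the sums

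$$H_G(\Delta)=\sum_k\frac1{G(\epsilon+\Delta_k)},\qquad \bar H_G(\Delta)=\sum_k\frac1{G(\max(\epsilon,\Delta_k))}.$$

For concave $G$ we have $H_G\le\bar H_G\le2H_G$.

We split an algorithm into two parts. A *sampler* is a possibly randomized rule that chooses arms forever, on the basis of past rewards. It may depend on $\epsilon$, $\epsilon_0$ and $\mathcal G$, but not on $G$. A *stopping rule* $T_G$ watches the resulting stream and does know $G$. Let $V(n)$ be the largest of the first $n$ rewards. The stopping rule is *$(\epsilon,\delta)$-correct* if, on every instance that obeys $G$, it is almost surely finite and

$$P\big(V(T_G)>\mu^*-\epsilon\big)\ge1-\delta .$$

The *price* of the class $\mathcal G$ at the gap vector $\Delta$ is

$$\rho_{\mathcal G}(\Delta)=\lim_{\delta\to0}\ \inf\ \sup_{G\in\mathcal G}\ \sup_F\ \frac{E_F[T_G]}{H_G(\Delta)\ln(1/\delta)} .$$

The infimum is over a single sampler together with a correct stopping rule for each $G\in\mathcal G$. The last supremum is over the instances with gaps $\Delta$ that obey $G$. We will see that the limit exists.

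We write $V^k_i$ for the largest of the first $i$ rewards of arm $k$. During a run, $N_k$ is the current number of samples of arm $k$, $V^k=V^k_{N_k}$, and $V=\max_kV^k$.

## 3 A Lower Bound

The ideal allocation for $G$ gives each arm its share of the sum $H_G$. We define this allocation, its envelope over a set $\mathcal G$, and the mass of the envelope:

$$p_G(k)=\frac{1}{G(\epsilon+\Delta_k)H_G(\Delta)},\qquad \omega_k(\Delta)=\sup_{G\in\mathcal G}p_G(k),\qquad S_{\mathcal G}(\Delta)=\sum_k\omega_k(\Delta).\tag{2}$$

**Theorem 1.** *Let $\mathcal G$ be a class and let $F$ be an instance with gaps $\Delta$. Suppose that the set $\mathcal G_F$ of members of $\mathcal G$ obeyed by $F$ is nonempty. For every sampler, all $(\epsilon,\delta)$-correct stopping rules, and every $\xi\in(\delta,1)$,*

$$\sup_{G\in\mathcal G_F}\frac{E_F[T_G]}{H_G(\Delta)}\ \ge\ S_{\mathcal G_F}(\Delta)\,(1-\xi)^2\ln\frac{\xi}{\delta}.$$

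The theorem holds even if the sampler is told $F$ and $\delta$. A sampler might hope to serve different tail bounds during different periods, or to choose one at random. The proof, in Appendix A, rules out both by averaging over time on a logarithmic scale.

If the rewards are deterministic, then $\mathcal G_F=\mathcal G$. For the class $\mathcal C$ much more is true. Put $s_k=\min(\epsilon_0,\epsilon+\Delta_k)$. We claim that its envelope is

$$\omega_k(\Delta)=\max_{a,b\ge0,\ a+b=1}\ \frac{(a+bs_k)^{-1}}{\sum_j(a+bs_j)^{-1}}.\tag{3}$$

Indeed, every $G\in\mathcal C$ has a supporting line $a+bs$ at $s_k$ with $a,b\ge0$, and replacing $G$ by this line can only increase $p_G(k)$. Conversely, the function

$$\min\{(a/\epsilon+b)s,\ a+bs,\ a+b\epsilon_0\}$$

is concave and equals $a+bs$ on $[\epsilon,\epsilon_0]$. By (1), a small multiple of it lies below any given member of $\mathcal C$. This proves (3). It also shows that $S_{\mathcal C_F}(\Delta)=S_{\mathcal C}(\Delta)$ for *every* instance that obeys some concave bound.

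## 4 Algorithms

We first give a sampler that attains Theorem 1 for any class. We then prove finite-sample guarantees for the class $\mathcal C$.

### 4.1 Maximal Envelope

The sampler draws each arm at a rate equal to the envelope (2), evaluated at the observed gaps. An auxiliary clock turns rates into samples.

> **Algorithm 1: Maximal Envelope sampler**
>
> 1. Sample each arm once. Set the clock and the credit of every arm to $0$.
> 2. Compute $\hat\Delta_k=V-V^k$ for all $k$.
> 3. Run the clock, with the credit of each arm $k$ growing at rate $\omega_k(\hat\Delta)$, until some credit equals $1$.
> 4. Sample one arm whose credit is $1$, reset its credit to $0$, and go to step 2.

For $M>1$ let

$$z(\delta,M)=1+\big(\sqrt{\ln(1/\delta)}+\sqrt{\ln M}\big)^2 ,$$

and write $z=z(\delta,R)$. The stopping rule $T_G$ stops as soon as

$$Z_k:=\sum_{i=1}^{N_k}G(\epsilon+V-V^k_i)>z\qquad\text{for every arm }k.\tag{4}$$

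**Theorem 2.** *Run Algorithm 1 for a class $\mathcal G$, and let $G\in\mathcal G$. The rule (4) is $(\epsilon,\delta)$-correct. On every instance that obeys $G$, and for every $\xi\in(0,1)$,*

$$E[T_G]\le K+H_G(\Delta)\left[\frac{(1+\xi)^2}{(1-\xi)^3}\,S_{\mathcal G}(\Delta)\,z+\frac{K^3R}{\xi}\right].$$

**Corollary 1.** *For every class and every gap vector, $\rho_{\mathcal G}(\Delta)=S_{\mathcal G}(\Delta)$. Algorithm 1 attains this price at all gap vectors simultaneously, without knowing $\delta$.*

*Proof.* For the lower bound, apply Theorem 1 to deterministic rewards with $\xi=1/\ln(1/\delta)$. For the upper bound, note that $K\le H_G$ and $z/\ln(1/\delta)\to1$. In Theorem 2, let $\delta\to0$ and then $\xi\to0$. ∎

In particular, a class of multiples of one function has price $1$.

The proof of Theorem 2 uses a bound on how long an optimal arm can hide its maximum. In this section, arm 1 denotes an optimal arm.

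**Lemma 1.** *Let $F$ obey a tail bound $G$, not necessarily concave. Let $0<\eta<\epsilon_0$ and $M>1$ satisfy $G(\epsilon_0)\le MG(\eta)$. Put $g_i=G(\mu^*-V^1_i)$ if $V^1_i\le\mu^*-\eta$, and $g_i=0$ otherwise. Then*

$$P\Big(\sum_{i\ge1}g_i>z(\delta,M)\Big)\le\delta,\qquad E\sum_{i\ge1}g_i\le1+\ln M .$$

*Proof.* The variable $g_i$ is the minimum of $i$ independent copies of $g_1$. It takes values in $\{0\}\cup[G(\eta),G(\epsilon_0)]$. Moreover,

$$P(g_1>y)\le1-\max(y,G(\eta))\qquad(0\le y\le G(\epsilon_0)).\tag{5}$$

To see this, apply Assumption 1 at $s=\eta$ if $y<G(\eta)$, and otherwise at an $s$ with $G(s)=y$. Summing the powers of (5) gives

$$E\sum_ig_i\le\int_0^{G(\epsilon_0)}\frac{dy}{\max(y,G(\eta))}\le1+\ln M .$$

Next let $\theta>0$ and $\lambda=\theta/(1+\theta)$. By (5),

$$E[g_{i+1}^\theta\mid g_1,\dots,g_i]\le\int_0^{g_i}\theta y^{\theta-1}(1-y)\,dy=g_i^\theta(1-\lambda g_i).$$

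Hence $W_i=g_i^\theta\exp(\lambda\sum_{j<i}g_j)$ is a nonnegative supermartingale, with $W_1\le G(\epsilon_0)^\theta$.

Suppose that the partial sums of the $g_j$ first exceed $z'=z(\delta,M)$ at index $i$. Then $G(\eta)\le g_i\le 1$, so $W_i\ge G(\eta)^\theta e^{\lambda(z'-1)}$. By the maximal inequality for nonnegative supermartingales, such an index exists with probability at most $M^\theta e^{-\lambda(z'-1)}$. For $\theta=\sqrt{\ln(1/\delta)/\ln M}$ this equals $\delta$. ∎

*Proof (Theorem 2).* By the state at clock time $t$ we mean the state after all samples due at that time have been taken. In that state,

$$N_k=1+\Big\lfloor\int_0^t\omega_k(\hat\Delta)\,dt'\Big\rfloor .\tag{6}$$

All rates lie in $[1/(KR),1]$, and every term of $Z_k$ is at least $G(\epsilon)$. Therefore $T_G$ is finite.

If the rule stops with $V\le\mu^*-\epsilon$, then the $i$th term of $Z_1$ is at most the variable $g_i$ of Lemma 1 with $\eta=\epsilon$. Thus $\sum_ig_i>z$, which has probability at most $\delta$. This proves correctness.

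Write $H=H_G(\Delta)$. Let $t_0$ be the first clock time at which $V^k>\mu_k^*-\xi\epsilon$ for all $k$. Each arm needs, in expectation, at most $1/G(\xi\epsilon)\le H/\xi$ samples to pass its level. Each of these samples takes at most $KR$ units of clock time. Hence $E[t_0]\le K^2RH/\xi$.

From $t_0$ on we have $|\hat\Delta_k-\Delta_k|\le\xi\epsilon$. By (1), for every $G'\in\mathcal C$ the ratio $G'(\epsilon+\hat\Delta_k)/G'(\epsilon+\Delta_k)$ then lies in $[1-\xi,1+\xi]$. So $\omega_k(\hat\Delta)$ is within a factor $r=\frac{1+\xi}{1-\xi}$ of $\omega_k(\Delta)$. At clock time $t_0+u$, equation (6) gives

$$Z_k\ge N_k\,G(\epsilon+\hat\Delta_k)>\frac{u\,\omega_k(\Delta)}{r}(1-\xi)G(\epsilon+\Delta_k)\ge\frac{(1-\xi)u}{rH}.$$

The rule has therefore stopped when $u=rHz/(1-\xi)$. By (6), the number of samples taken by then is at most $K+Kt_0+rS_{\mathcal G}(\Delta)u$. Taking expectations completes the proof. ∎

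### 4.2 The Concave Class

The additive term in Theorem 2 is crude. For the class $\mathcal C$ it can be replaced by a logarithmic one, and the sampler is useful even if $G$ is never disclosed. Let

$$S^*_{\mathcal G}=\sup_{K,\Delta}S_{\mathcal G}(\Delta)$$

be the worst-case price, which is computed in the next section.

**Theorem 3.** *Run Algorithm 1 with the rates (3), on an instance that obeys some $G\in\mathcal C$.*

*(a) For every $\xi\in(0,1]$, the rule (4) satisfies*

$$E[T_G]\le K+(1+\xi)\,S^*_{\mathcal C}\,H_G(\Delta)\left[z+\frac{1+\ln(R/\xi)}{\xi}\right].$$

*(b) If $n>K+S^*_{\mathcal C}\,\bar H_G(\Delta)\,z$, then $P(V(n)>\mu^*-\epsilon)\ge1-\delta$.*

*Proof.* For any level $m\ge V+\epsilon$, the function $s\mapsto G(s+m-V-\epsilon)$ belongs to $\mathcal C$. Hence

$$\omega_k(\hat\Delta)\ge\frac{1/G(m-V^k)}{\sum_j1/G(m-V^j)}.\tag{7}$$

Also, by (6), at most $K+S^*_{\mathcal C}t$ samples are taken by clock time $t$.

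(a) Take $m=\mu^*+\epsilon$. The denominator in (7) is then at most $H=H_G(\Delta)$. So the clock time between samples $i$ and $i+1$ of arm $k$ is at most $H\,G(m-V_i^k)$.

Let $t_1$ be the first clock time at which $V^1>\mu^*-\xi\epsilon$. Before that time, $m-V^1\le(1+1/\xi)(\mu^*-V^1)$. By (1) and Lemma 1 with $\eta=\xi\epsilon$,

$$E[t_1]\le(1+1/\xi)\,H\,\big(1+\ln(R/\xi)\big).$$

At any clock time $t\ge t_1$ we have $m-V^k_i\le(1+\xi)(\epsilon+V-V^k_i)$ for all $k$ and all $i\le N_k$. Therefore

$$t<H\sum_{i\le N_k}G(m-V^k_i)\le(1+\xi)HZ_k .$$

Thus the rule stops by clock time $t_1+(1+\xi)Hz$, and (a) follows.

(b) While $V\le\mu^*-\epsilon$, we may take $m=\mu^*$ in (7). Since then $\mu^*-V^j\ge\max(\epsilon,\Delta_j)$ for all $j$, we get

$$\omega_1(\hat\Delta)\ge\frac1{\bar H_G(\Delta)\,G(\mu^*-V^1)}.\tag{8}$$

Suppose that $V(n)\le\mu^*-\epsilon$, and let $t$ be the clock time of sample $n$. With the $g_i$ of Lemma 1 for $\eta=\epsilon$,

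$$\frac{n-K}{S^*_{\mathcal C}}\le t\le\bar H_G(\Delta)\sum_ig_i .$$

This forces $\sum_ig_i>z$, which has probability at most $\delta$. ∎

The proof uses the rates only through (7) and their sum. Hence the same stream of samples also serves every coarser accuracy $\epsilon'\in[\epsilon,\epsilon_0)$, with $\epsilon'$ replacing $\epsilon$ in (4), $H_G$ and $\bar H_G$.

## 5 The Worst-Case Price

We now maximize the price over all gap vectors and all numbers of arms. For a positive, even and continuous function $\kappa$, define the capacity of $[0,L]$ by

$$\operatorname{Cap}(\kappa,L)=\sup_\nu\Big(\iint\kappa(x-y)\,d\nu(x)\,d\nu(y)\Big)^{-1},$$

where $\nu$ ranges over the probability measures on $[0,L]$. By continuity, finitely supported measures suffice.

**Theorem 4.** *For $0\le\beta_1<\beta_2\le1$,*

$$S^*_{\mathcal C}=\operatorname{Cap}\big(\operatorname{sech},\ \operatorname{arccosh}\sqrt R\big),\qquad S^*_{\mathcal P[\beta_1,\beta_2]}=\operatorname{Cap}\Big(e^{-x^2/2},\ \sqrt{(\beta_2-\beta_1)\ln R}\Big).$$

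*Consequently,*

$$\frac{\ln R}{2\pi}\le S^*_{\mathcal C}\le\frac{\ln(4R)}{2\pi}+2,\qquad 0\le S^*_{\mathcal P[\beta_1,\beta_2]}-\sqrt{\frac{(\beta_2-\beta_1)\ln R}{2\pi}}\le2 .$$

The proof has two steps. We first solve the extremal problem when the allocations are weighted translates of one kernel. We then find coordinates in which each of the two classes has this form.

Call $\kappa:\mathbb R\to(0,1]$ *admissible* if it is even, continuous, integrable, log-concave and positive definite, with $\kappa(0)=1$ and

$$\kappa(c+d)\,\kappa(c-d)\ge\kappa(c)^2\kappa(d)^2\qquad\text{for all }c,d.\tag{9}$$

The Gaussian $e^{-x^2/2}$ is admissible, with equality in (9). So is $\operatorname{sech}^\beta$ for every $\beta>0$. Here (9) follows from

$$\cosh(c+d)\cosh(c-d)=\cosh^2c+\sinh^2d\le\cosh^2c\,\cosh^2d ,$$

and positive definiteness follows from

$$\operatorname{sech}^\beta(x-y)=\frac{2^\beta}{\Gamma(\beta)}\int_0^\infty r^{\beta-1}\,e^{\beta x-re^{2x}}\,e^{\beta y-re^{2y}}\,dr .$$

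**Lemma 2.** *Let $\kappa$ be admissible and let $\varphi$ be a positive function on $[0,L]$. For points $x_1,\dots,x_K\in[0,L]$ define*

$$q_t(k)=\frac{\varphi(x_k)\kappa(x_k-t)}{\sum_j\varphi(x_j)\kappa(x_j-t)},\qquad S=\sum_k\max_{t\in[0,L]}q_t(k).$$

*The supremum of $S$ over all $K$ and all choices of points is $\operatorname{Cap}(\kappa,L)$. This remains true if one point is required to be $0$.*

*Proof.* Let $t_k$ maximize $q_t(k)$. Put

$$P_{kj}=q_{t_k}(j),\qquad f_k=P_{kk},\qquad u_k=\frac{x_k+t_k}2\in[0,L].$$

Fix $k$ and $j$. Let $d=u_k-u_j$, and let $c$ be the average of $x_k-t_k$ and $x_j-t_j$. Then $x_k-t_j=c+d$ and $x_j-t_k=c-d$. The weights and the normalizing sums cancel in the ratio

$$\frac{P_{kj}P_{jk}}{f_kf_j}=\frac{\kappa(c-d)\,\kappa(c+d)}{\kappa(x_k-t_k)\,\kappa(x_j-t_j)} .$$

By log-concavity the last denominator is at most $\kappa(c)^2$. By (9) the ratio is therefore at least $\kappa(u_k-u_j)^2$.

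The rows of $P$ sum to one, and $\sum_kf_k=S$. Hence

$$S=\sum_{k,j}\frac{f_kP_{kj}+f_jP_{jk}}2\ \ge\ \sum_{k,j}\sqrt{f_kf_jP_{kj}P_{jk}}\ \ge\ \sum_{k,j}f_kf_j\,\kappa(u_k-u_j)\ \ge\ \frac{S^2}{\operatorname{Cap}(\kappa,L)} .$$

The last step uses the probability measure with mass $f_k/S$ at $u_k$. Thus $S\le\operatorname{Cap}(\kappa,L)$.

Conversely, let $\nu$ have masses $\nu_i$ at finitely many points $y_i$. Place $\lceil N\nu_i/\varphi(y_i)\rceil$ points at $y_i$, and one more point at $0$. For the points at $y_i$ choose $t=y_i$. Then, by Jensen's inequality,

$$\liminf_{N\to\infty}S\ge\sum_i\frac{\nu_i}{\sum_j\nu_j\kappa(y_j-y_i)}\ge\Big(\sum_{i,j}\nu_i\nu_j\kappa(y_i-y_j)\Big)^{-1}.$$

Taking the supremum over $\nu$ completes the proof. ∎

**Lemma 3.** *If $\kappa$ is admissible and $I=\int_{\mathbb R}\kappa$, then $L/I\le\operatorname{Cap}(\kappa,L)\le L/I+2$.*

This is proved in Appendix B.

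*Proof (Theorem 4).* Gap vectors correspond to collections of points $s_k\in[\epsilon,\epsilon_0]$, one of which equals $\epsilon$.

For the class $\mathcal C$, let $L=\operatorname{arccosh}\sqrt R$. The map

$$s(x)=\epsilon\sqrt R\,\frac{\cosh x}{\cosh(L-x)}$$

is an increasing bijection from $[0,L]$ to $[\epsilon,R\epsilon]$. Compare the two identities

$$\big(a+b\,s(x)\big)\cosh(L-x)=a\cosh(L-x)+b\epsilon\sqrt R\,\cosh x,$$

$$\sinh L\,\cosh(x-t)=\sinh t\,\cosh(L-x)+\sinh(L-t)\cosh x .$$

As $t$ runs over $[0,L]$, the pair $(\sinh t,\sinh(L-t))$ runs over all directions in the nonnegative quadrant. So, up to constant factors, the functions $(a+b\,s(x))^{-\beta}$ with $a,b\ge0$ and $a+b=1$ are exactly the functions

$$\cosh^\beta(L-x)\,\operatorname{sech}^\beta(x-t),\qquad t\in[0,L].\tag{10}$$

Take $\beta=1$. By (3), Lemma 2 applies with $\kappa=\operatorname{sech}$ and $\varphi(x)=\cosh(L-x)$. This gives the first identity.

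For the power laws, let $L=\sqrt{(\beta_2-\beta_1)\ln R}$ and put

$$y=\ln\frac s\epsilon,\qquad x=\frac{Ly}{\ln R},\qquad t=L\,\frac{\beta_2-\beta}{\beta_2-\beta_1}.$$

Both $x$ and $t$ range over $[0,L]$, and $xt=(\beta_2-\beta)y$. Up to a factor that does not depend on $s$, the function $s^{-\beta}$ equals

$$e^{-\beta_2y+x^2/2}\cdot e^{-(x-t)^2/2}.$$

The first factor is a function of $x$ alone, so Lemma 2 gives the second identity.

The explicit bounds follow from Lemma 3. The two kernels have integrals $\pi$ and $\sqrt{2\pi}$, and $\frac12\ln R\le\operatorname{arccosh}\sqrt R\le\frac12\ln(4R)$. ∎

## 6 A Fixed Budget

Theorem 3(b) loses a logarithmic factor when the number of samples is fixed. We now show that in this setting even a fully informed algorithm must lose such a factor, and we find its constant.

Let $G(s)=A\min(s,\epsilon_0)^\beta$, with any $\beta>0$ and $A\epsilon_0^\beta\le1$. Consider algorithms that know $G$, $\epsilon$ and the budget $n$. Following [9, 10, 11], let $\rho^{\mathrm{FB}}$ be the infimum of the numbers $\rho>0$ for which some sequence of such algorithms satisfies

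$$\liminf_{n\to\infty}\ -\frac1n\ln P\big(V(n)\le\mu^*-\epsilon\big)\ \ge\ \frac1{\rho\,\bar H_G(\Delta)}\tag{11}$$

on every $K$-armed instance that obeys $G$.

**Theorem 5.** *Let $Q=\min(R,K^{1/\beta})$ and $I_\beta=\int_{\mathbb R}\operatorname{sech}^\beta x\,dx$. Then*

$$\rho^{\mathrm{FB}}=\frac{\ln Q}{2I_\beta}+O(1),$$

*where the implied constant depends only on $\beta$. The upper bound is attained by a sampler that knows neither $A$ nor $n$.*

When $R^\beta\ge K$, the leading term is $\frac{\ln K}{2\pi}$ for $\beta=1$ and $\frac{\ln K}8$ for $\beta=2$. When $\beta=1$ and $K\ge R$, it coincides with the leading term of $S^*_{\mathcal C}$. In that case, knowing the tail bound improves on Theorem 3(b) by at most an additive constant in $\rho$.

*Proof (upper bound).* Let $s_k=\min(\epsilon_0,\epsilon+\hat\Delta_k)$ and $J=\{k:s_k\le Q\epsilon\}$. Run Algorithm 1 with the rates

$$\omega_k=\max_{a,b\ge0,\ a+b=1}\frac{(a+bs_k)^{-\beta}}{\sum_{j\in J}(a+bs_j)^{-\beta}}\quad(k\in J),\qquad\omega_k=\frac1K\quad(k\notin J).$$

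Apply (10) with $Q$ in place of $R$, followed by Lemmas 2 and 3. The rates always sum to at most

$$\bar\rho=\frac{\ln(4Q)}{2I_\beta}+3 .$$

We check that (8) holds for an optimal arm 1 whenever $V\le\mu^*-\epsilon$. For all $j$ we have $G(\mu^*-V^j)=A\psi(s_j)^\beta$, where

$$\psi(s)=\min(\epsilon_0,\ s+\mu^*-V-\epsilon)$$

is positive, nondecreasing and concave on $(0,\infty)$. If $1\in J$, a supporting line of $\psi$ at $s_1$ gives

$$\omega_1\ge\frac{\psi(s_1)^{-\beta}}{\sum_{j\in J}\psi(s_j)^{-\beta}}\ge\frac1{\bar H_G(\Delta)\,G(\mu^*-V^1)} .$$

If $1\notin J$, then $Q<R$, so $Q^\beta=K$. Hence $\bar H_G(\Delta)\,G(\mu^*-V^1)\ge G(s_1)/G(\epsilon)\ge K$, and (8) holds again.

The proof of Theorem 3(b) now applies, using Lemma 1 with $M=R^\beta$. The failure probability is at most $\delta$ whenever $n>K+\bar\rho\,\bar H_G(\Delta)\,z(\delta,R^\beta)$. Since $z(\delta,R^\beta)/\ln(1/\delta)\to1$, this gives (11) with $\rho=\bar\rho$. ∎

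The lower bound is proved in Appendix C.

## 7 Comparison with the Unified-Arm Model

The unified-arm algorithm of [1] takes about $K\ln(1/\delta)/G(\epsilon)$ samples. In our normalization its overhead is $K/(G(\epsilon)H_G(\Delta))$. Suppose that $G$ is linear up to $\epsilon_0$, one arm is optimal, and all other gaps exceed $\epsilon_0$. The overhead is then $KR/(K+R-1)$, which tends to $R$ as $K$ grows. Algorithm 1 with the rates (3) also samples without $G$, and its overhead never exceeds $\frac{\ln(4R)}{2\pi}+2$.

The first two cases below are the examples of [1]. They have $K=10^4$, $A=0.01$, $\beta=1$, $\epsilon=10^{-4}$ and $\delta=10^{-3}$. We take $\epsilon_0=1$, so that $S^*_{\mathcal C}<3.69$.

**Example 1 (one good arm).** Let one arm have gap $0$ and the others gap $0.8$. The overhead of the unified arm is about $4445$, while (3) gives $S_{\mathcal C}(\Delta)\approx1.44$. Theorem 3(a) with $\xi=1$ bounds the expected number of samples by $7.2\times10^8$. The figures reported in [1] are $6.9\times10^{10}$ for the unified arm and $3.52\times10^8$ for Max-CB, which is given $A$ and $\beta$.

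**Example 2 (one bad arm).** Let one arm have gap $0.8$ and the others gap $0$. Then $S_{\mathcal C}(\Delta)<1.0001$, so Algorithm 1 essentially matches the unified arm as $\delta\to0$. At $\delta=10^{-3}$ the lower-order terms matter, and the unified arm has the better guarantee.

**Example 3 (quadratic gaps).** Let $K=\lfloor\sqrt R\rfloor$ and $\epsilon+\Delta_k=\epsilon k^2$. Choosing $a/b=\epsilon k^2$ in (3) gives

$$\omega_k\ge\frac{1/(2k^2)}{\sum_j1/(k^2+j^2)}\ge\frac1{\pi k}.$$

Hence $S_{\mathcal C}(\Delta)\ge\frac{\ln R}{2\pi}$. So about $\sqrt R$ arms already force the worst-case price, up to an additive constant.

## 8 Conclusion

A tail bound is needed to certify a reward, but it is worth little for choosing the arms. Withholding it from the sampler costs exactly the mass of an envelope of allocations. In the worst case this mass is a capacity, which is logarithmic in $R$ for concave bounds and of order $\sqrt{\ln R}$ for power laws.

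Some questions remain. Our prices are exact only to first order in $\ln(1/\delta)$, and the fixed-confidence results assume concavity. Also, for $K<\sqrt R$ the worst-case price of $\mathcal C$ is known here only up to a constant factor. It is at least $\frac1\pi\ln K$ by the calculation in Example 3. It is at most $1+\ln K$, because the $r$th best arm has envelope at most $1/r$.

## Appendix A

*Proof (Theorem 1).* Let $C$ be the supremum in the statement. We may assume that it is finite. For each arm $k$ choose any $G_k\in\mathcal G_F$.

*An alternative instance.* As in [1], we hide a better reward in one arm. Fix $k$ and $\alpha\in(0,1/2)$. Put

$$G=\alpha G_k\in\mathcal G_F,\qquad d=\epsilon+\Delta_k,\qquad g=\frac{G(d)}{1-\alpha}<1 .$$

Modify $F$ by replacing each reward of arm $k$, independently with probability $g$, by the value $\mu^*+\epsilon$.

The modified instance obeys $G$. For $s\le d$, the tail probability of arm $k$ is at least $g\ge G(s)$. For $s>d$, it is at least

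$$g+(1-g)G(s-d)=G(s-d)+g\big(1-G(s-d)\big)\ge G(s-d)+G(d)\ge G(s),$$

where we used $G\le\alpha$ and subadditivity.

On the modified instance, the algorithm errs if it stops before any reward has been replaced. Coupling the two runs therefore gives

$$E_F\big[(1-g)^{N_k(T_G)}\big]\le\delta,\tag{12}$$

where $N_k(T_G)$ is the number of samples of arm $k$ at stopping.

*A constraint at every time scale.* Let $\sigma_k(n)$ be the position in the stream of the $n$th sample of arm $k$, or $\infty$ if there is none. Its law under $F$ does not depend on $G$.

Put $\ell=\ln(\xi/\delta)$. For each large $n$, choose $\alpha=\alpha_n$ so that $(1-g)^n=e^{-\ell}$. Then $\alpha_n\sim\ell/(nG_k(d))$ as $n\to\infty$. By (12) and Markov's inequality, the event $B=\{N_k(T_G)\ge n\}$ has probability at least $1-\xi$. On $B$ we have $\sigma_k(n)\le T_G$. Using the Cauchy–Schwarz inequality and $E_F[T_G]\le CH_{G_k}(\Delta)/\alpha_n$, we obtain

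$$E_F\Big[\frac1{\sigma_k(n)}\Big]\ge E_F\Big[\frac{\mathbf 1_B}{T_G}\Big]\ge\frac{(1-\xi)^2}{E_F[T_G]}\ge(1-o(1))\,\frac{(1-\xi)^2\,\ell\,p_{G_k}(k)}{C\,n}.\tag{13}$$

*Summation.* The finite values among the $\sigma_k(n)$ are distinct positive integers. On every run, therefore,

$$\sum_{k=1}^K\sum_{n=1}^N\frac1{\sigma_k(n)}\le1+\ln(KN).$$

Take expectations, insert (13), divide by $\ln N$ and let $N\to\infty$. This gives

$$(1-\xi)^2\,\ell\,\sum_kp_{G_k}(k)\le C .$$

The $G_k\in\mathcal G_F$ were arbitrary, so the theorem follows. ∎

## Appendix B

*Proof (Lemma 3).* Write $\langle\nu,\nu'\rangle=\iint\kappa(x-y)\,d\nu(x)\,d\nu'(y)$. The uniform probability measure on $[0,L]$ has $\langle\nu,\nu\rangle\le I/L$, which gives the lower bound.

For the upper bound, define for $x\ge0$

$$h(x)=\frac{\kappa(x)}2-\frac1I\int_x^\infty\kappa .$$

Log-concavity and $\kappa(0)=1$ give $\kappa(x+y)\le\kappa(x)\kappa(y)$ for $x,y\ge0$. Integrating over $y$ shows that $h\ge0$. Clearly $h\le\kappa/2$ and $h(0)=0$.

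Let $\gamma$ be the measure with density $1/I$ on $[0,L]$ and an additional atom of mass $1/2$ at each endpoint. For $x\in[0,L]$,

$$\int\kappa(x-y)\,d\gamma(y)=1+h(x)+h(L-x)\ge1 .$$

Hence $\langle\nu,\gamma\rangle\ge1$ for every probability measure $\nu$ on $[0,L]$. Since $\kappa$ is positive definite, the Cauchy–Schwarz inequality gives $\langle\nu,\nu\rangle^{-1}\le\langle\gamma,\gamma\rangle$. Finally,

$$\langle\gamma,\gamma\rangle=1+\frac LI+h(L)+\frac2I\int_0^Lh\ \le\ 1+\frac LI+\frac12+\frac12 .\qquad∎$$

## Appendix C

*Proof (Theorem 5, lower bound).* We use alternatives that each change one arm, as in [9, 11]. We may assume $Q\ge2$, since otherwise the claim is absorbed by the $O(1)$ term. Put

$$d_k=\frac{Q\epsilon}2\Big(\frac kK\Big)^{2/\beta}\quad(1\le k\le K),\qquad m=K\Big(\frac2Q\Big)^{\beta/2}.$$

Then $d_k\le\epsilon_0/2$ for all $k$, and $d_k\ge\epsilon$ for $k\ge m$. Also $m\ge1$, because $Q^\beta\le K$.

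Suppose that a sequence of algorithms satisfies (11). Run it on the base instance, in which arm $k$ always pays $-d_k$. Along some subsequence of budgets, the expected fractions $E_0[N_k]/n$ converge to numbers $w_k$ with $\sum_kw_k\le1$.

Fix $k$ with $m\le k<K$. In the $k$th alternative, arm $k$ pays $+d_k$ with probability

$$g_k=G(2d_k)=A(Q\epsilon)^\beta(k/K)^2\le k/K,$$

and pays $-d_k$ otherwise. The other arms are unchanged. This instance obeys $G$ and has $\mu^*=d_k\ge\epsilon$, so the algorithm fails unless it sees the reward $d_k$. By coupling and Jensen's inequality, the failure probability is at least

$$E_0\big[(1-g_k)^{N_k}\big]\ge(1-g_k)^{E_0[N_k]} .$$

Let $\bar H^{(k)}$ be the value of $\bar H_G$ on this instance. Since $-\ln(1-g)\le g/(1-g)$, condition (11) implies

$$\rho\,w_k\ge\frac{1-g_k}{g_k\bar H^{(k)}}.\tag{14}$$

In this instance arm $j\ne k$ has gap $d_k+d_j\in[\epsilon,\epsilon_0]$. Therefore

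$$g_k\bar H^{(k)}=Q^\beta\frac{k^2}{K^2}+\sum_{j\ne k}\Big(\frac{2d_k}{d_k+d_j}\Big)^\beta\le\frac{k^2}K+\int_0^\infty\Big(\frac2{1+(y/k)^{2/\beta}}\Big)^\beta dy=\frac{k^2}K+\beta I_\beta k .$$

The integral is evaluated by substituting $y=ke^{\beta x}$. Summing (14) over $m\le k<K$ gives

$$\rho\ge\sum_{m\le k<K}\frac{1-k/K}{\beta I_\beta k+k^2/K}\ge\frac1{\beta I_\beta}\sum_{m\le k<K}\Big(\frac1k-\frac{1+1/(\beta I_\beta)}{K}\Big)\ge\frac1{\beta I_\beta}\Big(\ln\frac K{2m}-1-\frac1{\beta I_\beta}\Big).$$

Since $\ln(K/m)=\frac\beta2\ln(Q/2)$, the right side equals $\frac{\ln Q}{2I_\beta}$ minus a constant that depends only on $\beta$. ∎
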